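# Learning nonparametric causal graphs reduces to regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time reduction from learning a nonlinear directed acyclic graph (DAG) to least-squares regression. Consider a Gaussian additive noise model whose smooth, bounded, nonlinear mechanisms lie in an arbitrary class $\mathcal F$. We recover its graph exactly using polynomially many calls to any estimator with small excess risk relative to $\mathcal F$. The noise variances may be unknown and unequal, the graph may have any degree and depth, and faithfulness is not assumed. Thus the graph can be learned with polynomial time and samples whenever regression over $\mathcal F$ can. This follows from a model-free theorem that also covers discrete models with nonparametric natural parameters. Finally, we show that an exact oracle for the problem with known ordering cannot replace the regression estimator: with that oracle alone, exponentially many samples or calls are necessary.

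## 1 Introduction

When the causal order of a set of variables is known, learning a causal graphical model amounts to one supervised learning problem per variable. Any structure that makes those problems tractable, such as additivity or a small kernel norm, can then be exploited. A basic question is whether this tractability survives when the order is unknown.

Gao, Ding and Aragam (2020) studied this question under the assumption that all residual variances $\mathbb E\operatorname{var}(X_j\mid \mathrm{pa}(j))$ are equal. Their algorithm, NPVAR, takes a regression estimator as a plug-in, and its running time is comparable to that of an oracle that knows the order. They asked whether polynomial-time guarantees are possible under less restrictive assumptions. The natural test case is the nonlinear Gaussian additive noise model, which is identifiable for all noise variances (Hoyer et al., 2009; Peters et al., 2014).

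In this paper we give such a guarantee for an arbitrary class of mechanisms, accessed only through a regression estimator for that same class.

**Contributions.**

- We give a model-free, estimator-agnostic algorithm that recovers a DAG in polynomially many steps (Theorem 4.1). In place of equal variances, it requires that no edge can be imitated by a conditional model in the opposite direction.
- For nonlinear Gaussian additive noise models, we deduce that structure learning reduces to regression over the mechanism class (Corollary 4.2). The class need not be convex or closed under sums, products, derivatives or composition.
- We prove the same for generalized linear models with finite support, unknown base measures and nonparametric natural parameters (Corollary 4.3).
- We prove an exponential lower bound for algorithms whose only estimator is one that is exact on correctly ordered inputs (Theorem 5.1).

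**Related work.** Polynomial-time methods following NPVAR compare variances, entropies or related quantities across nodes, and assume that the comparison respects the causal order (Gao and Aragam, 2021; Rajendran et al., 2021). Kang et al. (2026) compare local Fisher informations. They assume an ordering margin and search over subsets, at a cost exponential in the in-degree. Likelihood methods have guarantees for global optimizers, with no polynomial bound on the time needed to find them (Bühlmann et al., 2014; Deng et al., 2026).

RESIT (Peters et al., 2014) finds sinks through multivariate independence tests. SCORE (Rolland et al., 2022) uses derivatives of the joint log-density, and Zhu et al. (2023) give error bounds when these are fitted by neural networks. Discrete analogues appear in Vo et al. (2026) and Song et al. (2026). To our knowledge, no earlier result reduces structure learning with arbitrary variances to regression over a general mechanism class.

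Several of our ingredients are known. Mixed derivatives of the log-density underlie the identifiability results of Hoyer et al. (2009) and, for exponential families, Bodik and Chavez-Demoulin (2023). Compatibility of full conditionals goes back to Besag (1974). We estimate density ratios by classification (Gutmann and Hyvärinen, 2010), using the method of Frank and Wolfe (1956) as a form of boosting. Our pairwise test is in the spirit of Scheffé tests (Devroye and Lugosi, 2001). The new part is a procedure that separates correct fitted conditionals from arbitrarily wrong ones, without errors compounding along the graph.

**Notation.** Let $V=\{1,\dots,d\}$ with $d\ge2$. The parents, children and nondescendants of $j$ are $\mathrm{pa}(j)$, $\mathrm{ch}(j)$ and $\mathrm{nd}(j)$, where $j\notin\mathrm{nd}(j)$. We write $\operatorname{clip}_a$ for projection onto $[-a,a]$. Errors are measured by
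$$\|u\|:=\mathbb E\min\{|u(X)|,1\},$$
which is symmetric and subadditive.

## 2 Background

Let $X$ have a positive density $p$ with respect to a product measure on $\mathcal X=\prod_j\mathcal X_j$. Suppose that $p$ factorizes over a DAG $\mathsf G$:
$$\log p=\sum_j\ell_j,\qquad \ell_j(x)=\log p(x_j\mid x_{\mathrm{pa}(j)}).$$
Let $r$ be the number of nodes on a longest directed path. We wish to recover $\mathsf G$ from i.i.d. copies of $X$.

**Scores.** Fix a measure-preserving bijection $\tau_j$ of each $\mathcal X_j$, acting on the $j$th coordinate of $x$. On $\mathbb R$ we use a small translation, and on a finite set a cyclic shift. The operators $D_ju:=u\circ\tau_j-u$ commute. The *score* of node $j$ is
$$s_j:=D_j\log p=D_j\ell_j+\sum_{c\in\mathrm{ch}(j)}D_j\ell_c. \tag{1}$$

**Estimators.** Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$. A *regression estimator* Reg for $\mathcal F$ receives $R\ge1$, $\gamma,\delta>0$, and samples from any law of $(Z,Y)\in\mathcal X\times[-R,R]$. It returns $g:\mathcal X\to[-1,1]$ such that, with probability at least $1-\delta$,
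$$\mathbb E(Y-g(Z))^2\le\inf_{f\in\mathcal F}\mathbb E(Y-f(Z))^2+\gamma. \tag{2}$$
This is the usual excess risk, or agnostic, guarantee. The output need not be smooth or belong to $\mathcal F$. We call Reg *efficient* if its sample size, its running time and the time to evaluate $g$ are polynomial in $d,R,1/\gamma$ and $\log(1/\delta)$.

Let $\mathcal M_j$ be a family of log conditional densities of $x_j$ given the other coordinates. A second estimator, $\mathrm{Fit}(j,S)$, fits a member of $\mathcal M_j$ to $X_j$ given $X_S$. It represents the procedure one would use if the order were known. In both of our corollaries, Fit is built from Reg.

## 3 Identifiability and algorithmic consequences

### 3.1 Irreversible edges

Call an edge $j\to k$ *$\kappa$-irreversible* if
$$\|D_jD_k(\ell_k-q)\|\ge\kappa\qquad\text{for all }q\in\mathcal M_j\cup\{0\}. \tag{3}$$
In words, the interaction between $x_j$ and $x_k$ in $\ell_k$ is nonzero, and no admissible model for $X_j$ reproduces it. The condition concerns one mechanism at a time. It allows cancellation between paths and makes no comparison between noise levels.

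**Example 1 (Additive noise).** Let $X_k=\mu_k(X_{\mathrm{pa}(k)})+\sigma_kz_k$ with $z_k$ standard normal. Let $\mathcal M_j$ contain all Gaussian conditionals of constant variance, and let each $\tau_j$ be translation by $h$. Then $D_j^2q$ is constant for $q\in\mathcal M_j\cup\{0\}$, so
$$D_j^2D_k(\ell_k-q)=h\sigma_k^{-2}D_j^2\mu_k. \tag{4}$$
Irreversibility therefore comes from nonlinearity of $\mu_k$ in $x_j$.

**Example 2 (Generalized linear models).** Let $\mathcal X_j=\{0,\dots,M\}$ with $M\ge2$, and let $\tau_j$ add one modulo $M+1$. Let $\mathcal M_j$ contain all conditionals proportional to $\nu(x_j)\exp(x_j\theta(x_{-j}))$. If $\ell_k\in\mathcal M_k$ has natural parameter $\theta_k$, then for $q\in\mathcal M_j\cup\{0\}$,
$$D_j^2D_k(\ell_k-q)=(\tau_kx_k-x_k)D_j^2\theta_k\qquad\text{on }\{x_j\le M-2\}. \tag{5}$$
Here it comes from nonlinearity of $\theta_k$.

### 3.2 A polynomial-time algorithm

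The algorithm works upward from the sinks. Once the children of a node have been fitted correctly, they can be recognized, and the node can be fitted on its nondescendants. The difficulty is that we cannot tell which nodes have reached this position. We therefore attempt every node, allow wrong fits to enter, and remove them when they contradict other fits.

The inputs are $\kappa\in(0,1]$ and an overlap parameter $\Lambda\ge3$. Set
$$\eta=\frac{\kappa}{200d\Lambda^2},\qquad \varepsilon=\Big(\frac{\eta}{50d\Lambda^3}\Big)^2,\qquad \Gamma=e\Lambda. \tag{6}$$

The algorithm maintains a set $K\subseteq V$. Each $k\in K$ holds a *record*, consisting of a fit $q_k\in\mathcal M_k$, claimed parents $A_k$, claimed children $C_k$, and its round of creation $t_k$. A record predicts the score and the ratio $p\circ\tau_k/p$ by
$$\hat s_k=D_k\Big(q_k+\sum_{c\in C_k}q_c\Big),\qquad \rho_k=\exp(\operatorname{clip}_{\log\Gamma}\hat s_k).$$

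A *conflict* is a pair $(i,k)$ of nodes in $K$ with $i\in A_k$ but $k\notin C_i$. To resolve it, we compare the predicted ratios along the two routes from $x$ to $\tau_i\tau_kx$. Put
$$\omega=\rho_i\,(\rho_k\circ\tau_i)-\rho_k\,(\rho_i\circ\tau_k),\qquad \chi=\operatorname{sign}\omega.$$
The functional $T_k(\varphi)=\mathbb E[\varphi(X)\rho_k(X)-\varphi(\tau_k^{-1}X)]$ vanishes if $\rho_k$ is the true ratio. Our two test statistics are
$$U_i=T_i\big(\chi\,(\rho_k\circ\tau_i)-\chi\circ\tau_k^{-1}\big),\qquad U_k=T_k\big(\chi\,(\rho_i\circ\tau_k)-\chi\circ\tau_i^{-1}\big). \tag{7}$$

In the algorithms below, every norm, probability and statistic stands for its empirical version, computed on enough fresh samples to have error at most $\eta$. Calls to Fit and Reg also use fresh samples.

**Algorithm 1: Propose$(j)$**

1. Let $K_j=\{c\in K:j\in A_c\}$. Estimate $s_j$ by the procedure of Lemma A.2, which uses Reg and the features $D_jq_c$ for $c\in K_j$. Call the result $\tilde s$.
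2. Set $C_j=\emptyset$. Examine the nodes $c\in K_j$ in nondecreasing order of $t_c$, and add $c$ to $C_j$ if
$$\Big\|D_c\Big(\tilde s-D_jq_c-\sum_{c'\in C_j}D_jq_{c'}\Big)\Big\|\le\kappa/4.$$
3. Let $S$ consist of the nodes other than $j$ that cannot be reached from $j$ through claimed children. Set $q_j=\mathrm{Fit}(j,S)$ and $A_j=\{i\ne j:\|D_iq_j\|>2\eta\}$.
4. Accept the record if $\|D_iD_jq_j\|\ge3\kappa/4$ for all $i\in A_j$ and $\mathbb P(|\hat s_j|>\log\Gamma)\le2\eta$.

**Algorithm 2: Learning the graph**

Start with $K=\emptyset$. For $t=1,\dots,d$:

1. Run Propose$(j)$ for every $j\notin K$, using the records present at the start of the round. Add the accepted records, with $t_j=t$.
2. While there is a conflict, choose one $(i,k)$ that minimizes $t_i+t_k$. Delete the record of $i$ if $|U_i|\ge|U_k|$, and that of $k$ otherwise. Recursively delete every record that claims a deleted node as a child.
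3. If $K=V$, return the graph with parent sets $A_k$ and the fits $q_k$.

### 3.3 Comparison to existing algorithms

Existing methods estimate objects that can be much more complex than the mechanisms. The analysis of NPVAR requires accurate regressions of distant descendants on early layers, and these involve compositions of mechanisms. RESIT must detect arbitrary dependence on $d-1$ variables. SCORE needs the joint score, which involves products such as $\mu_c\,\partial_j\mu_c$. A regression estimator for $\mathcal F$ carries no guarantee for these tasks.

In Algorithm 1, Reg only has to account for the first term of (1). The other terms come from earlier records. Moreover, those records influence the new fit only through the set $S$, which is recovered exactly once the children's records are correct. This is why the required accuracy does not deteriorate exponentially with depth.

## 4 Sample and time complexity

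**Condition 1 (Overlap).** For each $j$, the set $\Omega_j=\{x:\sum_k|D_j\ell_k(x)|>\log\Lambda\}$ satisfies $\int_{\Omega_j}(p+p\circ\tau_j)\le\varepsilon$.

**Condition 2 (Identifiability).** Every edge of $\mathsf G$ is $\kappa$-irreversible.

**Condition 3 (Estimators).**

(a) $\mathrm{Fit}(j,S)$ always returns some $q\in\mathcal M_j$ that depends only on $(x_j,x_S)$. If $S=\mathrm{nd}(j)$, then $\|q-\ell_j\|\le\varepsilon$ except with a prescribed failure probability.

(b) Reg is a regression estimator for $\mathcal F$. For each $j$ there is a known list $\Psi_j$ of at most $J$ functions $\mathcal X\to[-1,1]$ such that $\|D_j\ell_j-H_j\|\le\varepsilon$ for some
$$H_j\in\Lambda\operatorname{conv}\{\pm\psi f:\psi\in\Psi_j,\ f\in\mathcal F\cup\{1\}\}.$$

No accuracy is required of Fit when $S\neq\mathrm{nd}(j)$. In an exponential family, $D_j\ell_j$ is affine in the natural parameter, so in (b) one can take $\mathcal F$ to be the mechanism class itself. We count an evaluation of $\tau_j^{\pm1}$ or of $\psi$ as one operation.

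**Theorem 4.1.** *Assume Conditions 1–3. With probability at least $1-\delta$, Algorithm 2 stops within $r$ rounds and returns $\mathsf G$, together with fits satisfying $\|q_j-\ell_j\|\le\varepsilon$ for all $j$. For a fixed polynomial $N=\operatorname{poly}(d,J,\Lambda,1/\kappa)$, it uses:*

- *at most $dr$ calls to Fit;*
- *$O(Jdr\,\varepsilon^{-1}\log(1/\varepsilon))$ calls to Reg, with $R=3/\varepsilon$ and $\gamma=1$;*
- *at most $N\log(2/\delta)$ further samples;*
- *at most $N$ operations and evaluations of fitted functions per sample drawn.*

*Each call is made with failure probability $\delta/N$.*

The proof is in Appendix A. The next two results are proved in Appendix B.

**Corollary 4.2.** *Let $X_j=\mu_j(X_{\mathrm{pa}(j)})+\sigma_jz_j$ with independent standard normal $z_j$. Suppose that, for a known $L\ge2$ and all $i,j$,*
$$\mu_j/L\in\mathcal F,\qquad L^{-1}\le\sigma_j\le L,\qquad |\partial_i\mu_j|\le L,\qquad |\partial_i^3\mu_j|\le L,$$
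*and that $\mathbb E|\partial_j^2\mu_k(X)|\ge1/L$ for every edge $j\to k$.*

*Then $\mathsf G$ can be recovered with probability at least $1-\delta$ using $\operatorname{poly}(d,L)$ calls to any regression estimator for $\mathcal F$, each with $R,1/\gamma\le\operatorname{poly}(d,L)$, and polynomial overhead. If the estimator is efficient, the total time and sample size are $\operatorname{poly}(d,L,\log(1/\delta))$.*

**Corollary 4.3.** *In Example 2, let $\mathbb P(X_j=t\mid\mathrm{pa}(j))\propto\nu_j(t)\exp(t\theta_j(X_{\mathrm{pa}(j)}))$ with $\nu_j$ unknown. Suppose that, for known $w\ge1$ and $\beta\in(0,1]$ and all $j$,*
$$\theta_j/w\in\mathcal F,\qquad|\log\nu_j|\le w,\qquad\sum_{k\in\mathrm{ch}(j)}\sup|D_j\theta_k|\le w,$$
*and that $\mathbb E\big[|D_j^2\theta_k(X)|\,1\{X_j\le M-2\}\big]\ge\beta$ for every edge $j\to k$. Then the conclusions of Corollary 4.2 hold with $L$ replaced by $e^{Mw}/\beta$.*

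The quantity $w$ plays the role of the width of an Ising model. It limits the total influence of a node, but not the number of its neighbours.

**Choice of estimator.** Suppose that $\mathcal F$ has Rademacher complexity at most $\sqrt{\mathfrak c/n}$ on all samples of size $n$, with $\mathfrak c\geq 1$. Least squares over $\mathcal F$ then has excess risk $O(R^2\sqrt{(\mathfrak c+\log(1/\delta))/n})$ (Bartlett and Mendelson, 2002). Corollary 4.2 thus needs $\mathfrak c\operatorname{poly}(d,L)\log(2/\delta)$ samples, and least squares is its only possibly expensive step.

If $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space with an efficiently computable kernel bounded by one, then $\mathfrak c=1$ and least squares is a convex program. This gives fully polynomial algorithms for additive mechanisms, and for mechanisms with interactions of any fixed order, when the components have polynomially bounded kernel norms. Corollary 4.3 does the same for generalized additive models with $Mw=O(\log d)$.

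## 5 A lower bound

Call $\mathcal O$ an *exact conditional oracle* if $\mathcal O(j,S)$ is always a member of $\mathcal M_j$ depending only on $(x_j,x_S)$, and equals $\ell_j$ whenever $\mathrm{pa}(j)\subseteq S\subseteq\mathrm{nd}(j)$. Given a causal order, $d$ calls reveal the whole model.

Under equal residual variances with a positive gap, such an oracle also suffices to find the order. One repeatedly selects the node with the smallest held-out squared error, which works because a wrong answer can only increase that error. Shin et al. (2026) exploit this one-sidedness in linear models. Without equal variances the situation is different.

**Theorem 5.1.** *Let $d\equiv1\pmod4$ be sufficiently large. Consider models satisfying the assumptions of Corollary 4.3 with $\mathcal F$ unrestricted, $M=w=2$ and $\beta=c/d^3$, for a small absolute constant $c>0$. Suppose an algorithm uses $n$ samples and $N$ oracle calls, and finds a topological order with probability at least $1/2$ for every such model and every exact conditional oracle. Then $n+N\ge2^{d/6}$.*

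These instances satisfy Conditions 1, 2 and 3(a), with constant $\Lambda$ and inverse-polynomial $\kappa$. Hence Condition 3(b) cannot be dropped from Theorem 4.1. The proof is in Appendix C.

## 6 Discussion

For nonlinear Gaussian models, not knowing the causal order costs at most a polynomial amount relative to agnostic regression over the mechanisms.

The result has limitations. The polynomials have high degree, and we make no claim about practical performance. Irreversibility is not implied by equal variances: it excludes linear Gaussian edges, which NPVAR allows. Finally, for additive noise of a general shape, $D_j\ell_j$ is nonlinear in the mechanism, so Condition 3(b) calls for regression over a larger class. Whether the mechanism class suffices in that setting remains open.

## Appendix A. Proof of Theorem 4.1

There are at most $d$ rounds, and at most $d$ conflicts are resolved in each. The total number of calls and empirical means is therefore polynomial. Each mean uses fresh data, and its integrand is fixed by the past and bounded by $(\Gamma+1)^2$. By Hoeffding's inequality and a union bound, the stated resources ensure that all means and calls meet their guarantees with probability at least $1-\delta$. We work on this event throughout.

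By (6), each of $4\Lambda^2\varepsilon$, $3d\Lambda\varepsilon$ and $6d\Lambda\Gamma^2\varepsilon$ is at most $\eta$.

### A.1 Estimating a score

**Lemma A.1.** *For every $u$, $\|u\circ\tau_j^{\pm1}\|\le\Lambda\|u\|+\varepsilon$. Consequently, if $\|u\|\le a$ and $a\ge\varepsilon$, then $\|D_ju\|\le2\Lambda a$.*

*Proof.* Put $v=\min\{|u|,1\}$. Outside $\Omega_j$, the densities $p$ and $p\circ\tau_j$ are within a factor $\Lambda$ of each other. Since $\tau_j$ preserves the base measure,
$$\int(v\circ\tau_j)p\le\Lambda\int(v\circ\tau_j)(p\circ\tau_j)+\varepsilon=\Lambda\|u\|+\varepsilon,$$
$$\int(v\circ\tau_j^{-1})p=\int v\,(p\circ\tau_j)\le\Lambda\|u\|+\varepsilon.$$
Finally, $\|D_ju\|\le(\Lambda+1)a+\varepsilon\le2\Lambda a$. ∎

**Lemma A.2.** *Let Conditions 1 and 3(b) hold at node $j$ with any tolerance $\varepsilon\in(0,1/3)$. Suppose we are given functions $q_c$ for $c\in K_j\subseteq V\setminus\{j\}$, where $\mathrm{ch}(j)\subseteq K_j$ and $\|q_c-\ell_c\|\le\varepsilon$ for $c\in\mathrm{ch}(j)$. The other $q_c$ may be arbitrary. Then $O(J\varepsilon^{-1}\log(1/\varepsilon))$ calls to Reg produce $\tilde s$ with*
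$$\|\tilde s-s_j\|\le50d\Lambda^3\sqrt\varepsilon.$$
*Under (6), the right side equals $\eta$.*

*Proof.* Let $B\in\{0,1\}$ be an independent fair coin and put $Z=\tau_j^{-B}X$. With $\phi(t)=1/(1+e^{-t})$, we have $\mathbb P(B=1\mid Z)=\phi(s_j(Z))$. Define the logistic risk
$$\mathcal L(s)=\mathbb E\big[\log(1+e^{s(Z)})-Bs(Z)\big].$$
Then $\mathcal L(s)-\mathcal L(s_j)$ is the expected Kullback–Leibler divergence between the Bernoulli laws with means $\phi(s_j(Z))$ and $\phi(s(Z))$.

*A comparator.* Put $W=d\Lambda$. Let $\mathcal D$ consist of the functions $\pm\psi f$ in Condition 3(b) and the functions $\pm\operatorname{clip}_1(D_jq_c/\Lambda)$ for $c\in K_j$. Then
$$s^*:=H_j+\sum_{c\in\mathrm{ch}(j)}\operatorname{clip}_\Lambda(D_jq_c)\in W\operatorname{conv}\mathcal D.$$
Outside $\Omega_j$, clipping cannot move $D_jq_c$ away from $D_j\ell_c$. Each child therefore contributes error at most $2\Lambda\varepsilon+\varepsilon$, and (1) gives $\|s^*-s_j\|\le3d\Lambda\varepsilon$.

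The logistic loss is 1-Lipschitz, and its value at $s^*$ is at most $W+1$. Hence, by Lemma A.1,
$$\mathcal L(s^*)-\mathcal L(s_j)\le(W+1)\,\mathbb E\min\{|s^*-s_j|(Z),1\}\le8d^2\Lambda^3\varepsilon. \tag{8}$$

*Maximizing correlations.* For a current iterate $s$, let $\xi=B-\phi(s(Z))$. For each $\psi\in\Psi_j$ and each sign, put $Y_0=\pm\psi(Z)\xi$, and run Reg on $(Z,RY_0)$ with $R=3/\varepsilon$ and $\gamma=1$. Expanding (2) and using $|f|\le1$ gives
$$\mathbb E[Y_0g(Z)]\ge\sup_{f\in\mathcal F}\mathbb E[Y_0f(Z)]-1/R.$$
Take as candidates the resulting functions $\pm\psi g$, the functions $\pm\psi$, and the clipped features in $\mathcal D$. Estimate $\mathbb E[\xi u(Z)]$ to within $\varepsilon/3$ for each candidate $u$, and select the largest. The selected function satisfies
$$|u|\le1,\qquad\mathbb E[\xi u(Z)]\ge\sup_{v\in\mathcal D}\mathbb E[\xi v(Z)]-\varepsilon.$$

*Iteration.* Start from $s=0$ and update $s\leftarrow(1-\varepsilon)s+\varepsilon Wu$. All iterates are bounded by $W$. By convexity,
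$$\mathbb E[\xi(Wu-s)(Z)]\ge\mathbb E[\xi(s^*-s)(Z)]-W\varepsilon\ge\mathcal L(s)-\mathcal L(s^*)-W\varepsilon.$$
The loss has second derivative at most $1/4$. So the gap $\Delta=\mathcal L(s)-\mathcal L(s^*)$ obeys
$$\Delta_{\rm new}\le(1-\varepsilon)\Delta+\varepsilon^2(W+W^2/2).$$
Initially $\Delta\le\log2$. After $\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ steps, $\Delta\le\varepsilon(1+W+W^2/2)\le d^2\Lambda^3\varepsilon$. Let $\tilde s$ be this iterate.

By (8) and Pinsker's inequality,
$$\mathbb E|\phi(\tilde s(Z))-\phi(s_j(Z))|\le(9d^2\Lambda^3\varepsilon/2)^{1/2}.$$
Outside $\Omega_j$ we have $|s_j|\le\log\Lambda$, and $\phi'\ge1/(4\Gamma)$ on $[-\log\Gamma,\log\Gamma]$. There, $\min\{|\tilde s-s_j|,1\}\le4\Gamma|\phi(\tilde s)-\phi(s_j)|$. Since $Z$ has density at least $p/2$,
$$\|\tilde s-s_j\|\le\varepsilon+8\Gamma(9d^2\Lambda^3\varepsilon/2)^{1/2}\le50d\Lambda^3\sqrt\varepsilon.\qquad∎$$

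### A.2 Properties of all records

Records are never modified, and a record is deleted whenever one of its claimed children is. Also, $q_k$ does not depend on $x_c$ for $c\in C_k$. Hence every record satisfies
$$c\in C_k\quad\Longrightarrow\quad c\in K,\quad t_c<t_k,\quad c\notin A_k. \tag{9}$$
Steps 3 and 4 of Algorithm 1 ensure that
$$\|D_iq_k\|\le3\eta\ \text{ for }i\notin A_k\cup\{k\},\qquad\|\log\rho_k-\hat s_k\|\le3\eta. \tag{10}$$
Every record also satisfies
$$\|D_iD_k(q_k-\ell_i)\|\ge\kappa/2\qquad\text{for }i\in A_k. \tag{11}$$
Indeed, if $k\in\mathrm{pa}(i)$, this follows from (3) for the edge $k\to i$, since $q_k\in\mathcal M_k$. Otherwise $D_k\ell_i=0$, and it follows from Step 4.

Call the record of $k$ *correct* if $\|q_k-\ell_k\|\le\varepsilon$, $A_k=\mathrm{pa}(k)$, $C_k=\mathrm{ch}(k)$, and all children of $k$ hold correct records. Correctness does not change during the life of a record. By (1) and Lemma A.1, a correct record satisfies
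$$\|\hat s_k-s_k\|\le2d\Lambda\varepsilon. \tag{12}$$

### A.3 Correct records are created

**Proposition A.3.** *Suppose that $K$ has no conflicts, $j\notin K$, and every child of $j$ holds a correct record. Then Propose$(j)$ accepts a correct record, regardless of whether the other records are correct.*

*Proof.* We have $\mathrm{ch}(j)\subseteq K_j$, so $\|\tilde s-s_j\|\le\eta$ by Lemma A.2.

Suppose inductively that, when $c$ is examined in Step 2, $C_j$ consists of the true children already examined. Let $c'$ be a true child examined after $c$. If $c\in\mathrm{pa}(c')=A_{c'}$, the absence of conflicts gives $c'\in C_c$. Then $t_{c'}<t_c$ by (9), contrary to the order of examination. Hence $D_c\ell_{c'}=0$ for all such $c'$.

In the expression tested in Step 2, replace $\tilde s$ by $s_j$, and replace the fit of each true child by its true log conditional density. Before $D_c$ is applied, this makes an error of at most $\eta+2d\Lambda\varepsilon\le2\eta$. Afterwards the error is at most $4\Lambda\eta$. By (1) and the preceding paragraph, the resulting function is
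$$\begin{cases}D_cD_j\ell_j=0,&c\in\mathrm{ch}(j),\\ D_cD_j(\ell_j-q_c),&c\notin\mathrm{ch}(j).\end{cases}$$
In the first case the empirical statistic is at most $5\Lambda\eta<\kappa/4$. In the second it is at least $\kappa/2-5\Lambda\eta>\kappa/4$, by (11). Thus Step 2 ends with $C_j=\mathrm{ch}(j)$.

All descendants of $j$ hold correct records, so $S=\mathrm{nd}(j)$ and $\|q_j-\ell_j\|\le\varepsilon$. If $i\notin\mathrm{pa}(j)\cup\{j\}$, then $\|D_iq_j\|\le2\Lambda\varepsilon\le\eta$, so $i\notin A_j$. If $i\in\mathrm{pa}(j)$, then (3) with $q=0$ gives
$$\|D_iD_jq_j\|\ge\kappa-4\Lambda^2\varepsilon\ge\kappa-\eta>6\Lambda\eta.$$
Lemma A.1 then forces $\|D_iq_j\|>3\eta$. Hence $A_j=\mathrm{pa}(j)$, and the first test in Step 4 is passed. The second is passed because (12) gives
$$\mathbb P(|\hat s_j|>\log\Gamma)\le\mathbb P(\Omega_j)+\|\hat s_j-s_j\|\le\eta.\qquad∎$$

### A.4 Correct records are never deleted

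**Proposition A.4.** *Step 2 of Algorithm 2 never deletes a correct record.*

*Proof.* A correct record claims only correct records as children. It therefore suffices to show that the record deleted directly from a conflict $(i,k)$ is incorrect. The two records cannot both be correct, and there is nothing to prove if neither is. Assume that exactly one is.

*The predicted ratios are incompatible.* Apply (3) if $k$ is correct, and (11) if $i$ is correct. In both cases,
$$\|D_iD_k(q_k-q_i)\|\ge\kappa/2-4\Lambda^2\varepsilon\ge\kappa/2-\eta.$$
Common claimed children cancel in the identity
$$D_i\hat s_k-D_k\hat s_i=D_iD_k(q_k-q_i)+\sum_{c\in C_k\setminus C_i}D_iD_kq_c-\sum_{c\in C_i\setminus C_k}D_iD_kq_c.$$
Neither $i$ nor $k$ occurs as an index $c$. This follows from (9), because $i\in A_k$ and $k\notin C_i$.

If $c\in C_k\setminus C_i$, then $i\notin A_c$. Otherwise $(i,c)$ would be a conflict with $t_i+t_c<t_i+t_k$, contradicting minimality. In the same way, $k\notin A_c$ if $c\in C_i\setminus C_k$. By (10) and Lemma A.1, each of the at most $d-2$ summands has norm at most $6\Lambda\eta$. Replacing $\hat s_i$ and $\hat s_k$ by $\log\rho_i$ and $\log\rho_k$ costs at most $6\Lambda\eta$ each. Therefore
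$$\|D_i\log\rho_k-D_k\log\rho_i\|\ge\kappa/2-\eta-6d\Lambda\eta\ge\kappa/4.$$
The function on the left is the difference of the logarithms of the two products defining $\omega$. Both products are at least $\Gamma^{-2}$, so
$$\mathbb E|\omega|\ge\frac{\kappa}{4\Gamma^2}\ge5\eta. \tag{13}$$

*One statistic is large.* Expanding (7),
$$U_i=\mathbb E[\chi\rho_i(\rho_k\circ\tau_i)]-\mathbb E[(\chi\circ\tau_k^{-1})\rho_i]-\mathbb E[(\chi\circ\tau_i^{-1})\rho_k]+\mathbb E[\chi\circ\tau_i^{-1}\circ\tau_k^{-1}].$$
The last three terms also appear in $U_k$. Hence $U_i-U_k=\mathbb E[\chi\omega]=\mathbb E|\omega|\ge5\eta$.

*The statistic of the correct record is small.* Let $j\in\{i,k\}$ hold the correct record. A change of variables gives $T_j(\varphi)=\mathbb E[\varphi(\rho_j-e^{s_j})]$. The set $\Omega_j$ contributes at most $\Gamma\varepsilon$ to $\mathbb E|\rho_j-e^{s_j}|$. Outside it,
$$|\rho_j-e^{s_j}|\le\Gamma\min\{|\hat s_j-s_j|,1\}.$$
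The test functions in (7) are bounded by $2\Gamma$, so (12) gives $|U_j|\le6d\Lambda\Gamma^2\varepsilon\le\eta$.

The other statistic therefore has absolute value at least $4\eta$. Estimation errors of at most $\eta$ cannot reverse the comparison, and the incorrect record is deleted. ∎

### A.5 Completing the proof

We first show the following claim.

> At the end of any round, if $j\in K$ and all children of $j$ hold correct records, then the record of $j$ is correct.

Each child $c$ has $j\in A_c$. There are no conflicts, so $c\in C_j$. The current record of $c$ was therefore present when the record of $j$ was proposed, since deleting it would have deleted that of $j$. The proposal used the records at the start of a round, which have no conflicts. Proposition A.3 now proves the claim.

Let the height of a node be the number of nodes on a longest directed path starting there. We show by induction that after round $t$, every node of height at most $t$ holds a correct record. At the start of round $t$, all children of such a node hold correct records. If the node is in $K$, its record is correct by the claim. Otherwise it receives a correct record by Proposition A.3. In both cases the record survives, by Proposition A.4.

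Hence $K=V$ after at most $r$ rounds. Whenever a round ends with $K=V$, the claim and induction from the sinks show that all records are correct, so the output is $\mathsf G$. There are at most $dr$ proposals, and Lemma A.2 gives the number of calls to Reg. Every function evaluated is an explicit expression of polynomial size in the outputs of Fit and Reg, which gives the bound on operations. ∎

## Appendix B. Proofs of the corollaries

To restrict Reg to a subset of the variables, we set the other coordinates to zero, both in its training data and when evaluating its output. This does not affect a mechanism that depends only on that subset.

### B.1 Proof of Corollary 4.2

Use Example 1 with
$$h=c/(dL)^4,\qquad\Lambda=3,\qquad\kappa=h^3/(20L^3),$$
where $c\le1$ is an absolute constant. Put $y=dL/c$. Then $\varepsilon\ge y^{-C}$ for an absolute constant $C$ that does not depend on $c$. Fix $c$ small enough that $4d\,e^{-y^2/8}\le\varepsilon$ for all $d,L\ge2$.

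*Condition 1.* Write $z_k(x)=(x_k-\mu_k(x))/\sigma_k$. Applying $\tau_j$ changes each $z_k$ by at most $a=hL^2$. Thus
$$|D_j\ell_k(x)|\le a|z_k|+a^2/2,$$
where $z_k$ may be evaluated at either $x$ or $\tau_jx$. If $\max_k|z_k|\le y/2$ at either point, the sum over $k$ is at most $day/2+da^2/2\le1<\log3$. Gaussian tail bounds give $\int_{\Omega_j}(p+p\circ\tau_j)\le4d\,e^{-y^2/8}\le\varepsilon$.

*Condition 2.* The bound on third derivatives gives $|D_j^2\mu_k-h^2\partial_j^2\mu_k|\le Lh^3$. For an edge $j\to k$, it follows that $\mathbb E|D_j^2\mu_k|\ge h^2/(2L)$. The right side of (4) is bounded by $2L^3h^2\le1$, so
$$\|D_j^2D_k(\ell_k-q)\|\ge h^3/(2L^3)=10\kappa.$$
If (3) failed, Lemma A.1 would bound this by $6\kappa$.

*Condition 3(b).* Take $\Psi_j=\{1,\operatorname{clip}_1(ax_j)\}$. We have
$$D_j\ell_j=\frac{hL}{\sigma_j^2}\cdot\frac{\mu_j}{L}-\frac{1}{L^2\sigma_j^2}\cdot ax_j-\frac{h^2}{2\sigma_j^2}.$$
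The absolute values of the three coefficients sum to at most 3. Clipping matters only if $|X_j|>1/a$. This implies $|z_j|>y/2$, which has probability at most $\varepsilon$.

*Condition 3(a).* Regress $Y=\operatorname{clip}_R(X_j/L)$ on $X_S$ to obtain $g$, and put $\hat\mu=Lg$. Let $\hat\sigma^2$ be the mean of $(X_j-\hat\mu)^2$ on fresh data, projected onto $[L^{-2},L^2]$. Return the corresponding Gaussian log-density $q$.

Suppose $S=\mathrm{nd}(j)$, and write $f=\mu_j/L$. The variable $X_j/L-f$ is centred and independent of $X_S$, and $\mathbb E|Y-X_j/L|\le2/R$. By (2),
$$\mathbb E(g-f)^2\le\gamma+2\mathbb E[(Y-f)(g-f)]\le\gamma+8/R.$$
Also $\mathbb E(X_j-\hat\mu)^2=\sigma_j^2+\mathbb E(\hat\mu-\mu_j)^2$. The squared residual is subexponential with scale $O(L^2)$, so Bernstein's inequality controls $\hat\sigma^2$. Finally, comparing the two Gaussian log-densities gives
$$\mathbb E|q-\ell_j|\le L^2|\hat\sigma^2-\sigma_j^2|+2L^3\big(\mathbb E(\hat\mu-\mu_j)^2\big)^{1/2}.$$
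Polynomial choices of $R$, $1/\gamma$ and the number of fresh samples make this at most $\varepsilon$. Theorem 4.1 now applies. ∎

### B.2 Proof of Corollary 4.3

Take $\Lambda=e^{3Mw}$ and $\kappa=\beta/(10w\Lambda)$.

*Conditions 1 and 3(b).* For $k\ne j$ we have $|D_j\ell_k|\le M|D_j\theta_k|$. Moreover,
$$D_j\ell_j=(\tau_jx_j-x_j)\theta_j+b_j(x_j),\qquad b_j=D_j\log\nu_j,\quad |b_j|\le2w.$$
Thus $\sum_k|D_j\ell_k|\le3Mw$, and $\Omega_j$ is empty. Let $\Psi_j$ consist of the indicators of the $M+1$ values of $x_j$. The display represents $D_j\ell_j$ exactly, with coefficients of total size at most $5Mw\le\Lambda$.

*Condition 2.* Since $|D_j^2\theta_k|\le4w$, equation (5) gives $\|D_j^2D_k(\ell_k-q)\|\ge\beta/(4w)>2\Lambda\kappa$. Lemma A.1 then yields (3).

*Condition 3(a).* Run the procedure of Lemma A.2 on $(X_j,X_S)$, with $K_j=\emptyset$ and a tolerance $\varepsilon'$. Clip its output $\tilde s$ at $\log\Lambda$. Put $\hat\theta(x_S)=\tilde s(0,x_S)$, and let $\hat b(t)$ be a fresh empirical mean of $\tilde s(t,X_S)-\hat\theta(X_S)$. Return the $q\in\mathcal M_j$ determined by
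$$q(t+1,x_S)-q(t,x_S)=\hat\theta(x_S)+\hat b(t),\qquad t<M.$$

If $S=\mathrm{nd}(j)$, then $j$ is a sink of the marginal model on $S\cup\{j\}$, and its score there is $D_j\ell_j$. Each value of $X_j$ has conditional probability at least $1/\Lambda$. Hence, for $t<M$,
$$\mathbb E|\tilde s(t,X_S)-\theta_j-b_j(t)|\le\zeta:=100d\Lambda^4\sqrt{\varepsilon'}\log\Lambda.$$
If the empirical means have error at most $\zeta$, then $\mathbb E|\hat\theta+\hat b(t)-\theta_j-b_j(t)|\le4\zeta$. Summing the increments and normalizing gives $\mathbb E|q-\ell_j|\le8M\zeta$. This is at most $\varepsilon$ for an inverse-polynomial $\varepsilon'$, and Theorem 4.1 applies. ∎

## Appendix C. Proof of Theorem 5.1

We construct random mechanisms under which some parents of a node look exactly like its children. Write $d=4m+1$ and $a=1/d$.

**Mixtures.** On $\{0,1,2\}$, let $P_\theta(t)\propto\nu(t)e^{t\theta}$ with $\nu=(1,\lambda,1)$. Then
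$$P_\theta(1)=\frac{\lambda}{\lambda+2\cosh\theta},\qquad P_\theta(2)-P_\theta(0)=\frac{2\sinh\theta}{\lambda+2\cosh\theta}.$$
By the intermediate value theorem, some $\lambda\in[1,\cosh a]$ makes the average of $P_{-a},P_0,P_a$ uniform. In the displayed coordinates, these three laws form an isosceles triangle with base of order $a$ and height of order $a^2$. So, for an absolute $c_0>0$, every law within $c_0a^2$ of uniform in the maximum norm is a mixture of them with all weights at least $1/6$.

**The models.** Order the nodes as
$$u_1,\dots,u_m,\quad y_1,\dots,y_m,\quad v_1,\dots,v_m,\quad o,\quad z_1,\dots,z_m.$$
Define a law $Q$ as follows. The $u_i$, the $v_i$ and $o$ are independent and uniform. Given these, the $y_i$ and $z_i$ are independent, each with law proportional to $\exp(bt\,1\{x_o=0\})$, where $b=c_1a^2/m$.

Every marginal of $Q$ on nodes up to $o$ is within a factor $e^{2bm}$ of uniform. For a small absolute $c_1$, the conditional law of each such node given its predecessors is therefore within $c_0a^2$ of uniform.

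Now define a random model. The $u_i$ are uniform sources. Each $z_i$ has the single parent $o$, with the same conditional as under $Q$. Call the remaining nodes *interior*. An interior node $k$ has base measure $\nu$, and its parents are all earlier nodes. Independently for each interior $k$ and each parent configuration, draw $\theta_k(x_{\mathrm{pa}(k)})\in\{-a,0,a\}$ using the mixture weights of $Q(\cdot\mid x_{\mathrm{pa}(k)})$.

Finally, use $m$ fair coins to decide whether to swap the labels of each pair $(u_i,v_i)$, and $m$ more for the pairs $(y_i,z_i)$. The law $Q$ is invariant under these swaps.

**The assumptions hold.** The bounds involving $w=2$ are immediate. Each source and interior node takes each value with conditional probability at least $1/4$. So for an edge $o\to z_i$, the nonlinearity in Corollary 4.3 is at least $b/4$.

For an edge $j\to k$ with $k$ interior, condition on the mechanisms of earlier nodes. The nonlinearity is a weighted sum of the variables $|D_j^2\theta_k(x)|$ over parent configurations with $x_j=0$. These variables are independent and bounded by $4a$, and each equals $4a$ with probability at least $6^{-3}$. The weights sum to at least $1/4$. Each weight is at most $3^{-m}$, because all the $u_i$ are parents of $k$.

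By Chebyshev's inequality, the sum is at least $a/432$ except with probability $O(3^{-m})$. A union bound over edges shows that, for large $d$, the assumptions hold with $\beta=c/d^3$ with probability at least $1/2$.

**The oracle.** Define a default answer to a query $(k,S)$. It is $\log Q(x_k\mid x_o)$ if $k$ labels a member of a pair $(y_i,z_i)$ and $o\in S$. Otherwise it is the uniform log-density. The default depends on neither the coins nor the mechanisms. The oracle returns $\ell_k$ if $\mathrm{pa}(k)\subseteq S\subseteq\mathrm{nd}(k)$, and the default otherwise.

For the $u_i$ and $z_i$, the answer always equals the default. For interior $k$ we have $\mathrm{nd}(k)=\mathrm{pa}(k)$, so the answer can differ from the default only if $S=\mathrm{pa}(k)$. Call such a query *revealing*.

The set $\mathrm{pa}(y_i)$ contains every $u$ and no $v$, so it determines the first $m$ coins. The sets $\mathrm{pa}(v_i)$ and $\mathrm{pa}(o)$ contain every $y$ and no $z$, so they determine the other $m$. A fixed query is therefore revealing with probability at most $2^{-m}$. A topological order determines all $2m$ coins.

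**Indistinguishability.** Except with probability at most $n^23^{-m}$, the $n$ samples have distinct source configurations. In that case no entry of any $\theta_k$ is used twice, and averaging over the mechanisms gives exactly the conditionals of $Q$. Thus the joint law of the coins and samples is within total variation $n^23^{-m}$ of a law under which the samples follow $Q^n$ independently of the coins.

Consider running the algorithm with default answers. The actual run agrees with this one until a revealing query is made. Under the independent law, the default run makes a revealing query or outputs a topological order with probability at most $(N+1)2^{-m}$. Hence the actual success probability, averaged over the random model, is at most
$$(N+1)2^{-m}+n^23^{-m}.$$
Some model satisfying the assumptions has success probability at most twice this quantity. If $n+N<2^{d/6}$, that bound is below $1/2$ for large $d$. ∎
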